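# The Complexity of Ring Loading

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the ring loading problem, integer demands between the nodes of an $n$-node ring are routed, without splitting, so as to minimize the largest load on a link. Schrijver, Seymour, and Winkler asked how the difficulty of finding the exact optimum depends on the largest demand $D$.

We show that the optimum can be found in time $n^{O(D)}$. On the other hand, the decision problem is strongly NP-complete, and W[2]-hard in the parameter $D$, even if every nonzero demand is $2$, $3$, or $D$. With only two distinct demand sizes, however large, it is solvable in polynomial time.

We then determine how far the first result extends. Fix a connected multigraph $H$, and consider unsplittable routing in subdivisions of $H$ with arbitrary link capacities. If every block of $H$ consists of internally disjoint paths between two nodes, feasibility can be decided in polynomial time for each fixed $D$. For every other $H$ it is NP-complete already for $D=3$.

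**Key words.** ring loading, unsplittable flow, strong NP-completeness, parameterized complexity

**AMS subject classifications.** 90B10, 90C27, 68Q25

## 1. Introduction

Optical networks are commonly built from rings, since a ring is the sparsest network that survives the loss of a link. In a bidirectional ring the traffic between two offices may travel either way around, but all of it must travel the same way, and the equipment has to be sized for the busiest link. Cosares and Saniee [2] formulated the resulting optimization problem. Schrijver, Seymour, and Winkler [13] gave a fast algorithm whose error is at most $3/2$ times the largest demand.

Traffic comes in whole units, and often in a few standard sizes. A planner might therefore hope for an *exact* algorithm when the demands are small, or when they take few values. She might also hope that such an algorithm would survive the addition of a few extra lines to the ring.

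We find the limits of all three hopes. On a ring, demands bounded by a constant can be routed optimally in polynomial time, while polynomially bounded demands make the problem NP-hard. Two demand sizes are easy and three are hard. Finally, with arbitrary capacities, bounded demands remain easy when a fixed number of lines is added between the same two nodes of a ring. They are hard in every other fixed 2-connected topology.

## 2. Notation and conventions

Our problems are special cases of the following.

NETWORK LOADING

INSTANCE: A connected undirected multigraph $G$ with $n$ nodes, a capacity $C_e\in\{0,1,\dots,\infty\}$ for each link $e$, and $m$ demands. Demand $i$ has two distinct nodes as its *ends* and has a positive integer *size* $d_i\le D$.

QUESTION: Can each demand be assigned a path between its ends so that the *load* $L_e$, the total size of the demands using $e$, is at most $C_e$ for every $e$?

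The paths are called *routes*, and such an assignment is a *feasible routing*. We write $d(X)$ for the total size of a set $X$ of demands.

RING LOADING is the case in which $G$ is a cycle. In its *original form* [13], all capacities are equal and each pair of nodes has at most one demand. Our algorithms do not need these restrictions, and our hardness result for rings respects them. The least feasible uniform capacity can be found from the decision problem by binary search.

We may use walks as routes, counting loads with multiplicity, since every walk contains a path with the same ends. Consequently, contracting a link of infinite capacity does not affect feasibility. By inserting such links we can arrange that the $2m$ ends are distinct nodes of degree two, and we assume this in sections 4 and 8. A feasible routing is *minimal* if $\sum_e L_e$ is as small as possible.

We need two elementary facts about sums. The first is well known; see [4].

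**PROPOSITION 2.1.** *If each of two sets contains at least $D$ demands, then they have nonempty subsets $X$ and $Y$, respectively, with $d(X)=d(Y)$.*

*Proof.* List $D$ members of each set. Let the partial sums of their sizes be $0=\alpha_0<\dots<\alpha_D$ and $0=\beta_0<\dots<\beta_D$, where without loss of generality $\alpha_D\le\beta_D$. Let $j(i)$ be least with $\beta_{j(i)}\ge\alpha_i$. The $D+1$ numbers $\beta_{j(i)}-\alpha_i$ lie in $\{0,\dots,D-1\}$, so two of them agree, say for $i<i'$. Then $\alpha_{i'}-\alpha_i=\beta_{j(i')}-\beta_{j(i)}$. □

For the second, put $\Lambda=D!$ and call a set of demands a *bundle* if its total size is exactly $\Lambda$. *Every set of total size at least $D\Lambda$ contains a bundle.* Indeed, some size $s$ accounts for a total of at least $\Lambda$, and we take $\Lambda/s$ demands of that size.

## 3. Three possibilities

RING LOADING is NP-complete by a reduction from PARTITION [2, 13], but that reduction needs very large demands. When all demands have the same size, Frank [7] solved the problem in polynomial time, building on the theorem of Okamura and Seymour [12]. For the ground between these extremes, section 3 of [13] lists three possibilities:

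1. There is an algorithm polynomial in both $n$ and $D$.
2. There is no such algorithm, but there is a polynomial one for each fixed $D$.
3. The problem is NP-complete for some fixed $D$.

Skutella [14] again recorded the question of strong NP-hardness as open. Subsequent work has mainly concerned approximation. Khanna [10] gave a polynomial-time approximation scheme, and the additive error $\frac32D$ has been reduced to $\frac{19}{14}D$ [14], $\frac{13}{10}D$ [3], and $\frac54D$ [15]. We know of no earlier exact polynomial algorithm even for $D=2$.

Ganian, Rocton, and Unterberger [8] solve unsplittable flow problems exactly in graphs of bounded degree and treewidth, but their exponent grows with the largest *capacity*. On a ring the capacities needed can be of order $n^2$ even when $D=1$. They also prove parameterized hardness on paths, for the version in which demands have profits and may be rejected. That version is NP-hard even with sizes $1,2,3$ and profit equal to size, by a theorem of Folwarczný and Sgall [6]. This might suggest the third possibility.

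In fact, unless P = NP, the second possibility is the true one (Theorems 4.2 and 6.2). The reason is that some optimal routing admits a *rotating cut* which, in every position, is crossed twice by fewer than $2D$ routes. A dynamic program need only remember those routes. Conversely, about $D/2$ such routes can be made to carry the vertices of a dominating set around the ring.

The hardness found in [6] reappears in slightly richer networks. Section 8 determines exactly which ones.

## 4. Bounded demands

In this section $G$ is a ring, and we may assume $m\ge2$ and $D\ge2$. At a node that is not an end we merge the two links, keeping the smaller capacity. Thus $n=2m\ge4$. Nodes and links are numbered modulo $n$, with link $k$ joining nodes $k$ and $k+1$.

A *cut* is a pair $(a,b)$ of integers with $a<b<a+n$. Let $\Delta_{a,b}$ be the total size of the demands whose ends are separated by deleting links $a$ and $b$. A separated demand uses exactly one of these two links. Any other demand uses neither or both, and in the latter case we call it a *detour* at the cut. If $Z$ is the set of detours, then

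$$L_a+L_b=\Delta_{a,b}+2d(Z).\tag{4.1}$$

A *sweep* is a sequence of cuts that starts at some $(0,b_0)$, finishes at $(b_0,n)$, and increases one coordinate by $1$ at each step. A step that raises a coordinate to $v$ is said to *pass* node $v$. A sweep has $n$ steps, passes each node once, and meets every link. Its last cut consists of the same links as its first, in the opposite order.

The next proof extends the exchange of parallel demands in [13, Proposition 4.1] to sets of equal total size.

**PROPOSITION 4.1.** *For every minimal routing there is a sweep with at most $2D-2$ detours at each cut.*

*Proof.* Call an interval $[a,b]$ *heavy* if at least $D$ routes contain all the links $a,\dots,b$, and *light* otherwise. An interval containing a light one is light. An interval of $n-1$ or more links lies in at most one route, so it is light. We claim that

$$\text{for every cut }(a,b),\text{ at least one of }[a+1,b]\text{ and }[b+1,a+n]\text{ is light.}\tag{4.2}$$

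These two intervals partition the links. If both are heavy, Proposition 2.1 gives a set $X$ of routes containing the first and a set $Y$ of routes containing the second, with $d(X)=d(Y)=w>0$. The sets are disjoint, as no route contains every link. Together they put load at least $w$ on every link. They put more than $w$ on some link, for otherwise a member of $X$ and a member of $Y$ would have the same ends. Now send every member of $X\cup Y$ the other way around. Then $X$ avoids the first interval and $Y$ avoids the second, so together they put at most $w$ on every link. This contradicts minimality and proves (4.2).

Call a cut $(a,b)$ *good* if $[a,b]$ and $[b,a+n]$ are both light. A detour contains one of these intervals, so it suffices to find a sweep of good cuts.

Let $b_0\ge1$ be least such that $[0,b_0]$ is light; then $b_0\le n-2$. If $b_0=1$, the interval $[b_0,n]$ has $n$ links and is light. Otherwise $[0,b_0-1]$ is heavy, and $[b_0,n-1]$ is light by (4.2). In either case $(0,b_0)$ is good, and hence so is $(a^*,b^*)=(b_0,n)$.

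Suppose that we have reached a good cut $(a,b)\ne(a^*,b^*)$ with $a\le a^*$ and $b\le b^*$. Observe that

- $(a+1,b)$ is a good cut if $a+1<b$ and $[a+1,b]$ is light;
- $(a,b+1)$ is a good cut if $b+1<a+n$ and $[b+1,a+n]$ is light.

If $a=a^*$, the second step is available, since $[b+1,a+n]$ contains $[b^*,a^*+n]$. If $b=b^*$, the first is available for the same reason. Otherwise neither step overshoots $(a^*,b^*)$. When $b=a+1$ we take the second step, and when $b=a+n-1$ the first, the relevant interval having $n-1$ links. In all remaining cases (4.2) supplies a step. □

**THEOREM 4.2.** *RING LOADING with arbitrary capacities and integer sizes at most $D$ can be solved in time $m^{O(D)}$, after polynomial preprocessing. In the original form, an optimal routing can be found in time $n^{O(D)}$.*

*Proof.* A *state* is a tuple $(a,b,Z,x,y)$ in which $(a,b)$ is a cut with $0\le a<b\le n$, $Z$ is a set of at most $2D-2$ demands not separated by the cut, and $x,y$ are nonnegative integers with

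$$x\le C_a,\qquad y\le C_b,\qquad x+y=\Delta_{a,b}+2d(Z).$$

A state *prescribes* a route for each demand not separated by its cut: through both links if the demand is in $Z$, and through neither otherwise.

Consider two states whose cuts differ by one step, and suppose that the step passes an end of demand $i$. Exactly one of the two cuts fails to separate $i$, so exactly one of the states prescribes a route for $i$. We allow a *transition* from the first state to the second under the following conditions.

- Their sets $Z$ agree except possibly on $i$.
- If $a$ advances, then $y$ is unchanged, and $x$ changes by $+d_i$ or $-d_i$ according as the prescribed route uses link $a+1$ or link $a$. If $b$ advances, the same holds with the roles of the coordinates exchanged.

A *tour* is a sequence of transitions from some state $(0,b_0,Z,x,y)$ to the state $(b_0,n,Z,y,x)$. This twisted closing condition is like the one in the proof of [13, Theorem 7.1]. If the instance is feasible, Proposition 4.1 and (4.1) give a tour, in which $Z$ records the detours and $x,y$ the loads.

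Conversely, take any tour. A step that passes no end of demand $i$ changes neither the membership of $i$ in $Z$ nor the route, if any, prescribed for $i$. The first and last states prescribe the same routes. If we identify these two states, then the states that prescribe a route for $i$ are cyclically consecutive, so they all prescribe the same route. This defines a routing, and in each state $Z$ is its set of detours.

By the transition rule, $x-L_a$ has a constant value $\delta$ along the tour, and $y-L_b$ has a constant value $\delta'$. Equation (4.1) gives $\delta+\delta'=0$. Comparing the first and last states gives $\delta=\delta'$. Hence both vanish, and the routing is feasible.

There are $m^{O(D)}$ states, and we search for a tour from each possible first state. In the original form, $m$ is less than the square of the original number of nodes. □

## 5. Two sizes

When there are only two sizes, their magnitude does not matter. We use the following case of the Okamura–Seymour theorem [12]. *Suppose that a ring has nonnegative integer capacities $X_e$ and a family of unit demands, of which $N_{g,h}$ are separated by links $g$ and $h$. If*

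$$X_g+X_h\ge N_{g,h}\quad\text{and}\quad X_g+X_h\equiv N_{g,h}\pmod 2\qquad\text{for all }g\ne h,\tag{5.1}$$

*then there is a feasible routing.* The inequalities are the cut condition, and the congruences for adjacent links are the Euler condition.

**THEOREM 5.1.** *RING LOADING with arbitrary capacities can be decided in polynomial time if the demands have at most two distinct sizes, even when these are written in binary.*

*Proof.* Let the sizes be $p$ and $q$. In any routing, let $X_e$ and $Y_e$ count the routes of the two sizes through $e$. By (4.1), each of $X$ and $Y$ satisfies (5.1) for its own family of demands. Together with the quoted theorem, this shows that the instance is feasible if and only if there are vectors $X,Y\in\{0,\dots,m\}^n$ that satisfy their respective conditions (5.1) and have $pX_e+qY_e\le C_e$ for all $e$.

Let $X^0$ be the count vector of an arbitrary routing of the demands of size $p$. The congruences say that the entries of $X-X^0$ are all even or all odd, and similarly for $Y$. We try the four combinations, so the parity of every entry is now prescribed.

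Every remaining constraint involves at most two entries, and we translate the system to 2-SAT as in [9]. Introduce Boolean variables $[X_e\ge r]$, true for $r\le0$ and false for $r>m$, and likewise $[Y_e\ge r]$. Impose the clauses

- $[X_e\ge r+1]\Rightarrow[X_e\ge r]$, for $0\le r\le m$;
- $[X_e\ge r]\Rightarrow[X_e\ge r+1]$, for $0\le r\le m$ of the wrong parity;
- $[X_g\ge r+1]\vee[X_h\ge N_{g,h}-r]$, for $g\ne h$ and $0\le r\le m$;
- the corresponding clauses for $Y$;
- $\neg[X_e\ge r]\vee\neg[Y_e\ge s]$, for $0\le r,s\le m$ with $pr+qs>C_e$.

These polynomially many clauses express the system exactly, and their satisfiability can be tested in polynomial time [1]. □

## 6. Three sizes

The rest of the paper uses the following auxiliary problem. A *chain* is a finite linearly ordered set.

SELECTION

INSTANCE: Items with positive integer sizes at most $D$, each having two ends; a partition of the ends into chains $\Gamma_1,\dots,\Gamma_c$, with the two ends of each item in different chains; an integer $K_j$ for each chain; and an integer $u(\Pi)$ for each prefix $\Pi$ of each chain.

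QUESTION: Is there a set $S$ of items with $w_S(\Gamma_j)=K_j$ for every $j$ and $w_S(\Pi)\le u(\Pi)$ for every $\Pi$?

Here $w_S(\Pi)$ is the total size of the items of $S$ having an end in $\Pi$. We write $w(\Pi)$ for the same total over all items, and call the members of $S$ *selected*. When no bound is wanted on a prefix of $\Gamma_j$, we take $u(\Pi)=K_j$.

To connect this with routing, place the ends in $\Gamma_j$, in order, at the interior nodes of a path. Send each selected item forward to the last node of the path, and each other item backward to the first. The link following the prefix $\Pi$ then has load

$$2w_S(\Pi)-w_S(\Gamma_j)+w(\Gamma_j\setminus\Pi).\tag{6.1}$$

To *lay out* the chain is to give this link the capacity $2u(\Pi)-K_j+w(\Gamma_j\setminus\Pi)$, where we take $u(\emptyset)=0$ and $u(\Gamma_j)=K_j$. The first and last links have capacities $w(\Gamma_j)-K_j$ and $K_j$, and together they force $w_S(\Gamma_j)=K_j$. So all the capacities are respected if and only if $S$ satisfies the conditions on this chain. A negative capacity just means that the answer is no.

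When $c=2$, we lay out the chains on two paths with a common first node and a common last node. The result is an equivalent instance of RING LOADING, in which no two demands share an end.

Unequal capacities can be removed by adding short demands, as in [13, section 7] and [3]. We need a version that introduces only the sizes $2$ and $3$.

**PROPOSITION 6.1.** *An instance of RING LOADING with finite capacities, in which no two demands share an end, can be converted to an equivalent instance in the original form by subdividing links and adding demands of sizes $2$ and $3$. The time required is polynomial in the input length and the largest capacity.*

*Proof.* Let $C=2+\max_e C_e$ be the new uniform capacity. For each link $e$, write $C-C_e=s_1+\dots+s_r$ with each $s_i\in\{2,3\}$. Subdivide $e$ so that it contains three disjoint *segments*. Each segment has new nodes $v_r,\dots,v_1,v'_1,\dots,v'_r$ in this order, and a new demand of size $s_i$ between $v_i$ and $v'_i$ for each $i$. A feasible routing of the old instance extends to the new one by keeping the new demands inside their segments.

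Conversely, take a minimal routing of the new instance. Two new demands of equal size from different segments cannot both leave their segments, since reversing both would raise no load and would lower some. Hence at most two segments have a demand that leaves. For each $e$, therefore, the middle link of one of its segments carries at least $C-C_e$ from the new demands, and so at most $C_e$ from the old ones. □

**THEOREM 6.2.** *Given a graph on $N$ vertices and an integer $k$ with $1\le k\le N$, one can construct in polynomial time an instance of RING LOADING in the original form, with all sizes in $\{2,3,2k+5\}$, which is feasible if and only if the graph has a dominating set of at most $k$ vertices. Hence RING LOADING in the original form is strongly NP-complete, and W[2]-hard in the parameter $D$, even with sizes in $\{2,3,D\}$.*

*Proof.* Dominating set is NP-complete, and W[2]-complete in the parameter $k$ [5], so the second assertion follows from the construction. By the preceding discussion it is enough to construct an instance of SELECTION with two chains and polynomially bounded numbers. Let the vertices be $1,\dots,N$, and put

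$$W=2k+1,\qquad D=W+4,\qquad J=kN^2,\qquad P=kN,\qquad T=JP.$$

*The small items.* A *slot* is a triple $(j,a,v)$ with $1\le j\le J$, $1\le a\le k$, and $1\le v\le N$. Number the slots $1,\dots,T$ lexicographically. The $P$ slots with a given $j$ form a *period*, and the $N$ slots with given $j$ and $a$ form a *block*. Period $j$ *tests* the vertex congruent to $j$ modulo $N$.

Each slot $(j,a,v)$ has an item of size $2$. It also has an item of size $3$ if $v$ is equal or adjacent to the vertex tested by period $j$. For a selection $S$ and any integer $t$, let $g(t)$ be the total size of the selected small items in slots numbered at most $t$.

For $t=(j,a,v)$ put $\sigma(t)=(j-1)W+2(a-1)$ and

$$[\mathrm{lo}(t),\mathrm{hi}(t)]=\begin{cases}[\sigma(t),\ \sigma(t)+3]&\text{if }v<N,\\ [\sigma(t)+2,\ \sigma(t)+3]&\text{if }v=N,\ a<k,\\ [jW,\ jW]&\text{if }v=N,\ a=k.\end{cases}$$

In the last case $jW=\sigma(t)+3$. Let both bounds be $0$ for $t\le0$ and $JW$ for $t>T$. The functions $g$, lo, and hi are nondecreasing. We shall enforce two conditions:

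$$\mathrm{lo}(t)\le g(t)\le\mathrm{hi}(t)\qquad(1\le t\le T),\tag{6.2}$$

$$g(t)\le\sigma(t)+1\quad\text{or}\quad g(t-P)\ge\sigma(t-P)+2\qquad(P<t\le T).\tag{6.3}$$

Under (6.2), $g$ equals $\sigma$ or $\sigma+1$ just before a block, and $\sigma+2$ or $\sigma+3$ at its last slot. The block thus contributes between $1$ and $3$, so it contains exactly one selected item. Each period contributes $2k+1$, so it contains exactly one selected item of size $3$. Conversely, these two properties imply (6.2).

Let $(j,a,x_{j,a})$ be the slot of the item selected in block $(j,a)$. For $t=(j,a,v)$ we have $g(t)\ge\sigma(t)+2$ exactly when $x_{j,a}\le v$. Thus (6.3) says that $x_{j-1,a}\le x_{j,a}$ for all $j>1$ and all $a$.

It follows that (6.2) and (6.3) can be satisfied if and only if there are vertices $x_{j,a}$, nondecreasing in $j$, such that in each period some $x_{j,a}$ dominates the tested vertex. A dominating set gives such an array, constant in $j$. For the converse we use the repetition argument of [11]. The vector $(x_{j,1},\dots,x_{j,k})$ changes at most $k(N-1)$ times. It is therefore constant on one of the $kN$ disjoint runs of $N$ consecutive periods, and there it dominates every vertex.

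*The large items.* For $1\le t\le T+P$ add two items $B_t,B'_t$ of size $D$. The *top order* lists, for $t=1,\dots,T+P$ in turn, the small items of slot $t$ (if that slot exists), then $B_t$, then $B'_t$. The *bottom order* is the same, with slot $t-P$ in place of slot $t$.

Let $h(t)$ count the selected items among the first $t$ pairs of large items, and let $z_t\in\{0,1\}$ indicate whether $B_t$ is selected. We require the total selected size to be $K=D(T+P)+JW$. For $1\le t\le T+P$ we require

$$Dh(t)+g(t)\le Dt+\mathrm{hi}(t),\qquad Dh(t)+g(t-P)\ge Dt+\mathrm{lo}(t-P),\tag{6.4}$$

and for $P<t\le T$ we require

$$\begin{aligned}D(h(t-1)+z_t)+g(t)&\le Dt+\sigma(t)+1,\\ D(h(t-1)+z_t)+g(t-P)&\ge D(t-1)+\sigma(t-P)+2.\end{aligned}\tag{6.5}$$

These are upper bounds on prefixes of the top order and lower bounds on prefixes of the bottom order. Since the total is fixed, the latter are upper bounds on prefixes of the reversed bottom order. So we have an instance of SELECTION with two chains.

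*The large items keep pace.* First note that

$$\mathrm{hi}(t)-\mathrm{lo}(t-1-P)\le W+3<D\qquad(1\le t\le T+P).$$

For $P<t\le T$ this holds because $\mathrm{lo}(t-1-P)=\sigma(t-P)=\sigma(t)-W$. For the other values of $t$ the difference is at most $W$.

We show by induction that (6.4) forces $h(t)=t$. If $h(t-1)=t-1$, then $g(t-1)\le\mathrm{hi}(t-1)$ and $g(t-1-P)\ge\mathrm{lo}(t-1-P)$, trivially for $t=1$ and by (6.4) otherwise. Now (6.4) at $t$ and monotonicity give

$$\begin{aligned}D(h(t)-t)&\le\mathrm{hi}(t)-g(t)\le\mathrm{hi}(t)-\mathrm{lo}(t-1-P)<D,\\ D(t-h(t))&\le g(t-P)-\mathrm{lo}(t-P)\le\mathrm{hi}(t)-\mathrm{lo}(t-1-P)<D.\end{aligned}$$

Hence $h(t)=t$.

Thus (6.4) holds exactly when one item of each large pair is selected and (6.2) holds. The total is then $K$, and the $z_t$ may be chosen freely. If $z_t=1$, the first line of (6.5) reads $g(t)\le\sigma(t)+1$, and the second follows from (6.2). If $z_t=0$, the first line follows from (6.2), and the second reads $g(t-P)\ge\sigma(t-P)+2$. Suitable $z_t$ therefore exist if and only if (6.3) holds. □

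Because $D$ is linear in $k$, the reduction also shows that the exponent in Theorem 4.2 is nearly right, under a suitable hypothesis.

**COROLLARY 6.3.** *Let $0<\varepsilon<1$. If RING LOADING in the original form can be solved in time $n^{O(D^{1-\varepsilon})}$, then 3-SAT with $\nu$ variables can be solved in time $2^{O(\nu^{1-\varepsilon/2})}$.*

*Proof.* Take a triangle for each variable, two of whose vertices are its literals, and a vertex for each clause, adjacent to its literals. This graph has $O(\nu^3)$ vertices, and it has a dominating set of size $\nu$ exactly when the formula is satisfiable. Theorem 6.2 gives $n=\nu^{O(1)}$ and $D=2\nu+5$, and hence time $2^{O(\nu^{1-\varepsilon}\log\nu)}$. □

The assumption that no such 3-SAT algorithm exists is weaker than the Exponential Time Hypothesis, which we avoid in view of [16].

## 7. Many chains

To go beyond rings we must sweep several chains together. We start at one point inside each chain and move outward in both directions. The next proposition supplies the schedule.

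Fix $c$ and $D$, and put $M=(2c+D)\Lambda$. Among the solutions of an instance of SELECTION, let $S$ minimize the sum of $w_S(\Pi)$ over all prefixes $\Pi$. For ends, $u\le v$ will mean that they lie in the same chain and $u$ is not later than $v$. Call a pair $(u,v)$ of ends

- *early* if at least $M$ selected items have one end $\le u$ and the other $\le v$;
- *late* if at least $M$ unselected items have one end $\ge u$ and the other $\ge v$.

Both relations are symmetric.

**PROPOSITION 7.1.** *There is a real function $\xi$ on the ends, strictly increasing along each chain, such that $\xi(u)+\xi(v)>0$ for every early pair and $\xi(u)+\xi(v)<0$ for every late pair.*

*Proof.* We form a digraph like the implication graph of [1], with two vertices $u^+,u^-$ for each end $u$. For $u<v$ it has arcs $u^+\to v^+$ and $v^-\to u^-$. These arcs arrange the vertices into $2c$ *signed chains*. In addition it has a *jump* $u^-\to v^+$ for each early pair $(u,v)$, and a jump $u^+\to v^-$ for each late pair.

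If the digraph is acyclic, choose a numbering $\pi$ that increases along arcs, and set $\xi(u)=\pi(u^+)-\pi(u^-)$. This increases along chains. Moreover,

$$\xi(u)+\xi(v)=\big(\pi(v^+)-\pi(u^-)\big)+\big(\pi(u^+)-\pi(v^-)\big),$$

and both terms are positive for an early pair and negative for a late one.

Otherwise, take a closed walk of positive length with as few jumps as possible. It has at least one. Between consecutive jumps it makes a *visit* to one signed chain. If two visits were to the same signed chain, we could go directly from the earlier of their two entry points to the exit point of the other visit, obtaining a closed walk with fewer jumps. So there are at most $2c$ jumps.

For each jump, choose a bundle among the items that make its pair early or late. The bundles can be chosen disjoint, since each has at most $\Lambda$ items and so at least $D\Lambda$ candidates always remain. Reverse the status of every item in these bundles.

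We account for the change visit by visit. Each bundle has one set of ends in the chain visited before its jump and the other in the chain visited after it. A visit to a positive chain enters at some $u^+$ by an early jump and leaves from some $v^+$ by a late jump, with $u\le v$. It accounts for ends of total size $\Lambda$, all $\le u$, that cease to be selected, and for different ends of total size $\Lambda$, all $\ge v$, that become selected. A visit to a negative chain enters at some $v^-$ by a late jump and leaves from some $u^-$ by an early jump, again with $u\le v$, and has the same effect.

Thus every chain total is preserved, no $w_S(\Pi)$ increases, and some $w_S(\Pi)$ decreases. This contradicts the choice of $S$. □

**THEOREM 7.2.** *For fixed $c$ and $D$, SELECTION can be solved in polynomial time.*

*Proof.* Suppose that a solution exists, and take $S$ and $\xi$ as above. After a small perturbation the values $|\xi(u)|$ are distinct and nonzero. Reveal the ends in order of increasing $|\xi|$. At every stage each chain has three consecutive parts: the unrevealed *front*, where $\xi<0$, the *revealed part*, and the unrevealed *back*, where $\xi>0$.

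An item is *open* if exactly one of its ends is revealed. Its *default* is to be selected if its other end lies in a back, and unselected if that end lies in a front. We claim that at most $2c^2M$ open items violate their default at any stage.

Choose $\tau>0$ strictly between the revealed and the unrevealed values of $|\xi|$. Suppose that $M$ selected open items have their revealed ends in one chain and their other ends in the front of one chain. Let $u$ and $v$ be the last of these ends in the two chains. Then $(u,v)$ is early, although $\xi(u)+\xi(v)<\tau-\tau=0$, a contradiction. In the same way, $M$ unselected open items with revealed ends in one chain and other ends in one back would give a late pair with positive sum. Summing over the pairs of chains proves the claim.

Now define a *state* to consist of

- a division of each chain into a front, a revealed part, and a back;
- a set $Z$ of at most $2c^2M$ open items, declared to violate their default;
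- for each chain, integers $x_j,y_j$ between $0$ and $w(\Gamma_j)$.

Let $\Pi_j$ be the front of $\Gamma_j$, and let $\Pi'_j$ be the front together with the revealed part. We require $x_j\le u(\Pi_j)$ and $y_j\le u(\Pi'_j)$. In an initial state nothing is revealed and $x_j=y_j$ for all $j$. In the final state everything is revealed, $x_j=0$, and $y_j=K_j$.

A transition reveals the last end of a front or the first end of a back, say an end of item $i$ in $\Gamma_j$. It leaves $Z$ unchanged except possibly at $i$. Item $i$ is open in exactly one of the two states, and that state prescribes its status. If the status is "selected," then $x_j$ decreases by $d_i$ when the end came from the front, and $y_j$ increases by $d_i$ when it came from the back. No other number changes.

By the claim, a solvable instance gives a path from an initial state to the final state. Conversely, take any such path. While an item is open, neither its default nor its membership in $Z$ changes, so the path defines a set $S$. The differences $x_j-w_S(\Pi_j)$ and $y_j-w_S(\Pi'_j)$ are constant along the path. They are equal at the start and the first is zero at the finish, so both are zero. Every prefix occurs as some $\Pi_j$ or $\Pi'_j$, and hence $S$ is a solution. The number of states is polynomial. □

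## 8. Beyond the ring

A *theta* is a union of $r\ge1$ internally disjoint paths, its *lines*, between two *poles*. A ring is a theta with two lines. We draw the poles as $a$ on the left and $b$ on the right, and we assume as in section 2 that the ends of the demands are distinct interior nodes of lines.

An end *drains* to a pole if its route, starting from that end, follows the line to that pole. A route is *long* if it contains a whole line, called its *through line*. A long route has an *$a$-end*, which drains to $a$, and a *$b$-end*, which drains to $b$. Every other route either stays inside one line, in which case it is *direct*, or joins two different lines through exactly one pole.

**PROPOSITION 8.1.** *Take a minimal routing in a theta with $r$ lines, and let $e$ be a link of a line $P$. If at least $rD$ long routes have their $a$-ends on $P$ to the right of $e$, then fewer than $D$ ends on $P$ to the left of $e$ drain to $b$.*

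*Proof.* Suppose not. Some $D$ of these long routes have the same through line $Q\ne P$. By Proposition 2.1 there is a set $X$ of them, and a set $Y$ of routes draining to $b$ from the left of $e$, with $d(X)=d(Y)=w>0$. The sets are disjoint, since no route uses $e$ twice.

In each route of $X$, replace the part from its $a$-end to $b$ by the path along $P$ to $b$. In each route of $Y$, replace the part along $P$ to $b$ by the path along $P$ to $a$, followed by $Q$.

The old parts put load $w$ on each link of $Q$, at least $w$ on each link of $P$, and $2w$ on $e$. The new parts put $w$ on each link of $Q$, at most $w$ on each link of $P$, and nothing on $e$. This contradicts minimality. □

**THEOREM 8.2.** *For fixed $r$ and $D$, NETWORK LOADING in a theta with $r$ lines can be solved in polynomial time.*

*Proof.* We describe a minimal routing by a bounded amount of data, and then recover the rest by SELECTION.

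*Zones.* If a line $P$ contains at least $rD$ of the $a$-ends of long routes, take the $rD$th of these from the right, and let the *left zone* of $P$ consist of all ends strictly to its left. Otherwise let the left zone be empty. At most $rD$ of the $a$-ends on $P$ lie outside the left zone. By Proposition 8.1, fewer than $D$ ends inside it drain to $b$. Define the *right zone* symmetrically.

The two zones are disjoint. If they met, the $rD$ $b$-ends on $P$ outside the right zone would lie in the left zone, and all of them drain to $b$. The remaining ends on $P$ form its *middle zone*.

Declaring a bounded number of demands *exceptional*, we may assume the following for all the others. Each long route has its $a$-end in a left zone and its $b$-end in a right zone. No end in a left zone drains to $b$, and no end in a right zone drains to $a$. The nonexceptional demands then fall into four types.

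1. The ends are in the middle zones of different lines. The route passes through just one pole, and we call the demand selected if that pole is $b$.
2. The ends are in the left and right zones of one line. The route is direct or long, and we call the demand selected if it is long.
3. The ends are in a left zone and a right zone of different lines. The route is long, and is determined except for its through line.
4. In every other case the route is determined. It is direct if the ends share a line. Otherwise it passes through $a$ if an end is in a left zone, and through $b$ if an end is in a right zone.

*Through lines.* For each line $Q$, remove bundles from the nonexceptional demands with through line $Q$ until the remaining total size is less than $D\Lambda$. Declare the remaining demands exceptional. If fewer than $D$ bundles were removed, declare their members exceptional too. The number of exceptional demands is still bounded in terms of $r$ and $D$. The total size $y_Q$ of the nonexceptional demands with through line $Q$ is now a multiple of $\Lambda$, and is either zero or at least $D\Lambda$.

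For numbers $y_Q$ of this form, *every* set of demands of total size $\sum_Q y_Q$ can be partitioned into parts of total sizes $y_Q$. This is trivial if all the numbers are zero. Otherwise reserve a line with $y_Q\ge D\Lambda$, fill the parts for the other lines with bundles, and give what is left to the reserved line.

*The algorithm.* Enumerate the zones, the exceptional demands and their routes, the numbers $y_Q$ of the above form, and the total selected size in each zone. There are polynomially many choices. Keep those for which $\sum_Q y_Q$ equals the total size of type 3 plus the selected totals of the left zones.

For each choice, take the demands of types 1 and 2 as items. Their ends in each zone form a chain, ordered from left to right in middle and right zones, and from right to left in left zones. This gives $3r$ chains. Any selection $S$ with the chosen totals yields a routing by walks, in which the long routes are distributed among the through lines according to the $y_Q$.

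Consider a link $e$ on a line $P$. The exceptional demands, those of type 4, the end pieces of those of type 3, and the through traffic $y_P$ contribute to $L_e$ an amount independent of $S$. Let $\Pi_L$ be the part of the left chain of $P$ to the right of $e$. Let $\Pi_M$ and $\Pi_R$ be the parts of its middle and right chains to the left of $e$. All three are prefixes.

By (6.1), type 1 contributes $2w_S(\Pi_M)$ plus a constant. Apart from its through line, a demand of type 2 on $P$ that has an end in $\Pi_L\cup\Pi_R$ uses $e$ exactly when it is selected. Any other demand of type 2 on $P$ uses $e$ exactly when it is not selected. Since the selected totals are fixed,

$$L_e=2\big(w_S(\Pi_L)+w_S(\Pi_M)+w_S(\Pi_R)\big)+\text{constant}.$$

The zones are consecutive along $P$, so at most one of these prefixes is neither empty nor its whole chain. The condition $L_e\le C_e$ is therefore either independent of $S$, and can be checked at once, or an upper bound on one prefix.

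We solve the resulting instance of SELECTION by Theorem 7.2. Every solution gives a feasible routing, and a minimal routing gives a solution for at least one of the choices. □

Let $F$ be the triangle with two sides doubled. It has nodes $o,p,q$, two edges $op$, two edges $oq$, and one edge $pq$. We shall see that $F$ is the only obstruction to extending Theorem 8.2.

INTERVAL PACKING

INSTANCE: Intervals $[s_i,f_i]$ of integers in $\{1,\dots,T-1\}$, with sizes in $\{1,2,3\}$, and nonnegative integers $C$ and $K$.

QUESTION: Is there a subfamily of total size at least $K$ in which, for each $t$, the intervals containing $t$ have total size at most $C$?

This problem is NP-complete by Folwarczný and Sgall [6, Theorem 1.1]. It is the interval form of caching in the bit model with the optional policy, as explained in section 1 of their paper. Renumbering the endpoints makes $T$ linear in the number of intervals.

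**PROPOSITION 8.3.** *NETWORK LOADING in subdivisions of $F$ is NP-complete for $D=3$.*

*Proof.* Membership in NP is clear. Take an instance of INTERVAL PACKING with total size $\Omega$, where we may assume $K\le\Omega$. Make an item of each interval. Add three families $A_1,A_2,A_3$ of unit items, each having $\Omega$ items at each *time* $1,\dots,T$. Form four chains, breaking ties arbitrarily:

- $\Gamma_1$ contains the intervals and $A_1$, by increasing time, with interval $i$ at time $s_i$;
- $\Gamma_2$ contains $A_1$ and $A_2$, by decreasing time;
- $\Gamma_3$ contains $A_2$ and $A_3$, by increasing time;
- $\Gamma_4$ contains $A_3$ and the intervals, by decreasing time, with interval $i$ at time $f_i+1$.

Given a selection, let $U(t)$ and $V(t)$ be the total sizes of the selected intervals with $s_i\le t$ and with $f_i<t$, respectively. Put $\kappa=U(T)=V(T)$. Among the unit items of time at most $t$, let $a_1(t)$ count the unselected ones in $A_1$, $a_2(t)$ the selected ones in $A_2$, and $a_3(t)$ the unselected ones in $A_3$.

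Require every chain to have selected total $T\Omega$. This says that $a_1(T)=a_2(T)=a_3(T)=\kappa$. For each $t$, bound the prefixes of time at most $t$ in $\Gamma_1$ and $\Gamma_3$ by $t\Omega+C$ and $t\Omega$, respectively. Bound the prefixes of time greater than $t$ in $\Gamma_2$ and $\Gamma_4$ by $(T-t)\Omega$. Given the totals, the bounds on $\Gamma_1,\dots,\Gamma_4$ are, in order, the four inequalities

$$U(t)-C\le a_1(t)\le a_2(t)\le a_3(t)\le V(t).$$

They imply $U(t)-V(t)\le C$, which is the packing condition at $t$. Conversely, any subfamily satisfying the packing conditions extends to a solution with $a_1=a_2=a_3=V$.

Lay out $\Gamma_1$ and $\Gamma_4$ along the two edges from $o$ to $p$, and $\Gamma_2$ and $\Gamma_3$ along the two edges from $o$ to $q$. Give the link $pq$ the capacity $2(T\Omega-K)$.

The first and last links of the four chains have combined capacity exactly twice the total size of the items. Every route uses at least two of these eight links, so in a feasible routing it uses exactly two. Hence each route either goes backward from both its ends to $o$, or goes forward from both to $\{p,q\}$. By (6.1), the routings that respect the capacities on the four chains correspond exactly to the solutions of our selection problem.

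The link $pq$ carries just the selected items of $A_1$ and $A_3$, so its load is $2(T\Omega-\kappa)$. It is within capacity exactly when $\kappa\ge K$. □

**THEOREM 8.4.** *Let $H$ be a fixed connected loopless multigraph, and consider NETWORK LOADING in subdivisions of $H$, with arbitrary capacities. If every block of $H$ is a theta, the problem is solvable in polynomial time for each fixed $D$. Otherwise it is NP-complete for $D=3$.*

*Proof.* All paths between two given nodes pass through the same blocks, entering and leaving each at the same nodes. An instance therefore splits into independent instances on its blocks, and the first assertion follows from Theorem 8.2.

Suppose that a block $B$ of $H$ is not a theta. It is 2-connected and not a cycle, so it contains a theta with at least three lines. Choose one with as many lines as possible, and let its poles be $a$ and $b$. As this theta is not all of $B$, some path $R$ of $B$ joins two distinct nodes of the theta and has no edge or interior node in it. By maximality these two nodes are not the two poles. So one of them, $x$, is interior to a line $P$.

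After exchanging the poles if necessary, the other end of $R$ is joined to $a$ by a part of a line, possibly of length zero, that avoids $x$ and $b$. Contract this part. Now $a$ is joined to $x$ by $R$ and by part of $P$, $x$ is joined to $b$ by the rest of $P$, and $a$ is joined to $b$ by two more lines. Thus $F$ is a minor of $H$.

An instance from Proposition 8.3 can now be transferred to a subdivision of $H$. Give the deleted edges capacity $0$ and the contracted edges infinite capacity, and subdivide the five retained edges as in that instance. Feasibility is unchanged. □

Loops cause no difficulty, since a subdivided loop is a block that is a ring.

## 9. Conclusions

Of the three possibilities in [13], the second holds unless P = NP. Bounded demands make RING LOADING polynomial, but the exponent must grow with the bound unless W[2] = FPT. The threshold in the number of demand sizes lies between two and three.

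Theorem 8.4 also distinguishes between two natural ways of connecting rings. Two rings that share a path form a theta, and bounded demands in such a network can be routed exactly in polynomial time. Two disjoint rings joined by two disjoint links do not form a theta, and there the problem with arbitrary capacities is NP-complete with sizes $1$, $2$, and $3$.

Our exponents are large, and for demands up to $100$ the rounding method of [13] remains the practical choice. We have not settled the cases $D=1$ and $D=2$ for the networks on the hard side of Theorem 8.4. The reduction in Proposition 8.3 adds only unit demands, so a polynomial algorithm for $D=2$ in subdivisions of $F$ would also solve INTERVAL PACKING with sizes $1$ and $2$, a case left open in [6].
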